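# Tight Collusion Bounds for Topology-Based Reconstruction Prevention

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralised learning, users repeatedly learn the sum of their neighbours' private values, and colluding users can combine these sums to reconstruct an individual value. Dekker, Erkin, and Conti proved that, trivial attacks aside, this takes at least $\lceil g/2\rceil$ adversaries in a network of girth $g$.

In this work, we determine how the degrees of the network raise this threshold. With minimum degree $\delta\ge3$ and girth $g\ge9$, reconstruction takes at least $(\delta-1)\lceil g/2\rceil-1$ adversaries. We find the best possible bound for every $\delta\ge3$ and $g\ne5$, and show that it is $2\delta-\Theta(\sqrt\delta)$ for $g=5$.

We then give a criterion that is both necessary and sufficient. In every bipartite network with $\delta\ge3$ and $g\ge10$, the threshold equals a degree-weighted girth that can be computed in polynomial time. At girth four, the threshold is NP-hard to approximate within any constant factor. Finally, we bound the accuracy of approximate reconstruction under a Gaussian prior.

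## 1 Introduction

Decentralised learning lets users train a shared model by communicating only with their neighbours in a peer-to-peer network. Privacy-preserving summation hides the individual terms of each exchange. It does not, however, stop colluding users from pooling their sums and solving for somebody's private value.

Dekker, Erkin, and Conti [1] showed that the topology can prevent this attack. Their main theorem states that $k$ adversaries cannot reconstruct any value if the girth exceeds $2k$, provided that no adversary has exactly one honest neighbour. To our knowledge, this is still the best bound in their model. It is expensive to use, because raising the girth slows convergence [1, 2]. Moreover, a network of $n$ users with minimum degree at least three has girth $O(\log n)$, so the theorem certifies resistance to only $O(\log n)$ adversaries there. The authors leave open the problem of finding a criterion that is also necessary.

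In this work, we keep their model and count the adversaries that the girth bound misses. An attack needs adversaries on a cycle, but it must also cancel every edge that leaves the cycle at those adversaries. For minimum degree $\delta\ge3$, we obtain the following lower bounds on the number of adversaries (Theorems 1 and 2).

| Girth $g$ | Bound of [1] | Our bound | Best possible? |
|---|---|---|---|
| $3,4$ | $2$ | unchanged | yes |
| $5$ | $3$ | $\max\{\delta,\ 2\delta-2\lceil2\sqrt\delta\rceil\}$ | up to the coefficient of $\sqrt\delta$ |
| $6$ | $3$ | $2\delta-1$ | yes |
| $7,8$ | $4$ | $2\delta$ | yes |
| $\ge9$, with $\lceil g/2\rceil$ odd | $\lceil g/2\rceil$ | $(\delta-1)\lceil g/2\rceil$ | yes |
| $\ge9$, with $\lceil g/2\rceil$ even | $\lceil g/2\rceil$ | $(\delta-1)\lceil g/2\rceil-1$ | yes |

For example, the incidence graph of the projective plane of order four has 42 users, degree five, and girth six. It resists eight adversaries, for which [1] would require girth 17. Larger planes resist $\Omega(\sqrt n)$ adversaries at diameter three.

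We also determine the threshold of individual networks. For $\delta\ge3$, we find it exactly in all bipartite graphs of girth at least ten and in all regular graphs of even girth at least ten. We find it within a factor of three in all graphs whose girth and minimum degree are at least five (Theorem 3).

Section 2 reviews related work, and Section 3 fixes the model. Section 4 describes the structure of successful attacks. Section 5 proves the bounds, studies their computation, and treats approximate reconstruction. Section 6 concludes.

## 2 Related Work

We first discuss reconstruction itself, and then similar counting problems in other fields.

### 2.1 Reconstruction Attacks

Chin [3] studied disclosure from sums of two records. The attack that alternates signs around an odd cycle of such sums is classical. In decentralised learning, Pasquini et al. [4] recover an update by subtracting two aggregates. El Mrini et al. [5] use known gossip dynamics to reach distant users, and characterise the exposed users algebraically. Yu et al. [6] use lattice reduction to attack aggregation with hidden weights. These works develop attacks, whereas we ask for the smallest coalition that can succeed.

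The closest work is [1]. We take from it the model, the merging of time steps in Lemma 1, and the existence of a cycle in Property 3. Its follow-up [2] optimises convergence under a girth constraint.

### 2.2 Degree and Girth in Other Fields

Tanner's tree bound [7] and its version for stopping sets [8] are exponential in the girth. In our setting they would require three honest neighbours per adversary. The model guarantees only two, and Theorem 2 shows that the true bound is linear in the girth. Our attacks are closer to trapping sets, which are commonly found by starting from short cycles [9].

Splitting a real linear dependency by sign is known to double bounds on the spark of binary matrices [10], and we use this idea in Section 5.1. Kapshikar and Kundu [11] show that graph states without 4-cycles have distance $\delta$ or $\delta+1$, a binary analogue of our Property 2. The zero forcing number is at least $(g-2)(\delta-2)+2$ [12, 13]. That bound also counts neighbours along a short structure, but it concerns exposing all nodes by steps that are excluded here as trivial. Our hardness proof follows the set cover reductions of Arora et al. [14].

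## 3 Preliminaries

We define our graph terminology in Section 3.1 and recall the model in Section 3.2.

### 3.1 Cycles, Ears, and Spokes

Graphs are finite, simple, and undirected. We write $N(u)$ for the neighbours of $u$. The *weight* of a set $S$ of nodes is
$$w(S)=\sum_{c\in S}(\deg c-1),$$
where degrees are always taken in the full network $G$. We set $\varepsilon(m)=1$ for even $m$ and $\varepsilon(m)=0$ for odd $m$.

Let $Z$ be a cycle. An *ear* of $Z$ is a path that has both ends on $Z$ and shares no other node and no edge with $Z$. We allow its ends to coincide. Suppose $Z$ is a shortest cycle of some graph and has length $L$. An ear in that graph of length $\ell$, whose ends are at distance $d$ along $Z$, satisfies
$$\ell+d\ge L,\qquad\text{and hence}\qquad \ell\ge L/2. \tag{1}$$

Given a set $S$ of nodes of $Z$, a *spoke* is a pair $(c,u)$ such that $c\in S$ and $cu$ is an edge of $G$ but not of $Z$. We call $c$ its *root* and $u$ its *tip*. There are $w(S)-|S|$ spokes.

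### 3.2 Assumptions and Notation

The users form a static graph $G=(V,E)$. Each holds a private real value. Users wake up one at a time, learn the sum of their neighbours' current values, and update their own value. Each updated value is a new unknown.

A coalition $C\subseteq V$ of *adversaries* follows the protocol, pools its observations, and has no auxiliary knowledge. We call the other users *honest*. The coalition is *valid* if no adversary has exactly one honest neighbour. As in [1], invalid coalitions are excluded because a single sum already reveals a private value to them.

The adversaries subtract their own values from their sums. Their knowledge is then a binary matrix $A$ with one row per summation and one column per version of an honest user's value. A row belonging to $c$ has exactly one 1 among the columns of each honest neighbour of $c$, and is zero elsewhere. A *partial solution* is a linear combination of rows with exactly one non-zero entry.

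**Definition 1 (Reconstruction threshold).** The threshold $\rho(G)$ is the smallest size of a valid coalition that has a partial solution in some execution. If there is none, then $\rho(G)=\infty$.

Thus $G$ resists all valid coalitions of at most $k$ users if and only if $k<\rho(G)$. Theorem 4 of [1] states that $\rho(G)\ge\lceil g/2\rceil$.

## 4 Reconstruction by Small Coalitions

We give an example in Section 4.1, describe arbitrary attacks in Section 4.2, and construct attacks from cycles in Section 4.3.

### 4.1 A Small Example

Take a 10-cycle in a 3-regular graph of girth ten, and corrupt every second node on it. If these five adversaries had no other neighbours, the alternating sum of their observations would equal twice one honest value. However, each has a third neighbour, whose value spoils the calculation. Corrupting those five users as well gives an attack with ten adversaries. The girth bound guarantees only that five are needed. We will show that ten are.

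### 4.2 Witnesses of Reconstruction

**Definition 2 (Witness).** A *witness* for $C$ consists of an honest *target* $v$ and a vector $y\in\mathbb R^C$ such that, for every honest user $u$,
$$\sum_{c\in N(u)\cap C}y_c=\begin{cases}1&\text{if }u=v,\\0&\text{otherwise.}\end{cases} \tag{2}$$

**Lemma 1.** *A coalition has a partial solution in some execution if and only if it has a witness.*

*Proof.* Scale a partial solution so that its non-zero entry is 1, and let $v$ own that column. Let $y_c$ be the total coefficient of the rows belonging to $c$. Adding the entries in the columns of user $u$ gives (2).

Conversely, let each adversary sum once while no honest user updates. Combining these rows according to $y$ gives a partial solution. ∎

Fix a valid coalition and a witness. We may set $y_c=0$ whenever $c$ has no honest neighbour. An adversary is *active* if $y_c\ne0$, and is *positive* or *negative* according to the sign of $y_c$. Validity and (2) give the following.

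**Property 1.** Every active adversary $c$ has at least two honest neighbours. Each such neighbour $u$ has an active neighbour of sign opposite to $c$, unless $u=v$ and $v$ has no negative neighbour.

**Definition 3 (Charge).** Let $c$ be active and let $u\in N(c)$. If $u\in C$, set $\varphi(c,u)=u$. If $u$ is honest, let $\varphi(c,u)$ be a fixed active neighbour of $u$ of sign opposite to $c$, if one exists. We call $\varphi(c,u)$ the *charge* of $(c,u)$. The *charge path* is $c,u,\varphi(c,u)$ if $u$ is honest and the charge is defined, and is $c,u$ otherwise.

A charge is an adversary other than $c$. It can be undefined only if $u=v$ and $c$ is positive. Every edge of a charge path has an active endpoint. Two charge paths from $c$ with the same end would form a cycle of length at most four, which gives the next property.

**Property 2.** If $G$ has girth at least five, then the charges $\varphi(c,u)$ of a fixed active adversary $c$ are distinct. In particular, $|C|\ge\deg c$.

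Finally, consider the non-empty graph formed by the edges between active adversaries and honest users. By Property 1, every node in it except possibly $v$ has degree at least two, so it is not a forest.

**Property 3.** Some cycle alternates between active adversaries and honest users.

### 4.3 Reconstruction from Rings

**Definition 4 (Ring).** A *ring* $(Z,S)$ is an even cycle $Z$ together with a set $S$ consisting of every second node of $Z$. Its *cost* is $w(S)-\varepsilon(|S|)$. We write $\kappa(G)$ for the smallest cost of a ring, or $\infty$ if there is none. A ring is *minimal* if there is no ring $(Z',S')$ with $S'\subsetneq S$.

**Lemma 2.** *Let $(Z,S)$ be a minimal ring in a graph of girth at least five. Then no spoke has its tip in $Z\setminus S$, and no two spokes have the same tip.*

*Proof.* In each case we find a ring that contradicts minimality. A spoke with tip in $Z\setminus S$ is a chord that splits $Z$ into two shorter even cycles, and either one will do.

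Now let $(c,u)$ and $(c',u)$ be distinct spokes. If $u\in S$, take the arc from $c$ to $c'$ that avoids $u$, and close it through $u$. If $u\notin Z$, close the shorter arc through $u$. That arc contains at most $\lfloor|S|/2\rfloor+1$ nodes of $S$, which is less than $|S|$ because $|S|\ge3$. ∎

**Lemma 3 (Ring attack).** *Let $(Z,S)$ be as in Lemma 2, and suppose that the set $P$ of tips outside $Z$ is non-empty. If $|S|$ is odd, let $C=S\cup P$. If $|S|$ is even, let $C=(S\cup P)\setminus\{v\}$ for some $v\in P$. Then $C$ has a witness whose active set is $S$, and $|C|$ is at most the cost of the ring.*

*Proof.* List $S$ in cyclic order and assign the coefficients $+1,-1,+1,\ldots$. Give the other adversaries coefficient zero. By Lemma 2, each node of $Z\setminus S$ has exactly two neighbours in $S$, and each node of $P$ has exactly one.

If $|S|$ is odd, the sum in (2) is 2 at the node between the last and first members of $S$, and is zero at every other honest user. If $|S|$ is even, it is $\pm1$ at $v$ and zero at every other honest user. Rescaling gives a witness. The size bound follows from $|P|\le w(S)-|S|$. ∎

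Every member of $S$ has two honest neighbours on $Z$. To show that this coalition is valid, we therefore need only check its members in $P$.

## 5 Degree and Girth as a Reconstruction Countermeasure

The main result of this section is the following.

**Theorem 1.** *Let $G$ have minimum degree $\delta\ge3$ and girth $g\ge5$, and let $m=\lceil g/2\rceil$. Then $\rho(G)\ge f(\delta,g)$, where*
$$f(\delta,g)=\begin{cases}\max\{\delta,\ 2\delta-2\lceil2\sqrt\delta\rceil\}&\text{if }g=5,\\ 2\delta-1&\text{if }g=6,\\ 2\delta&\text{if }g=7,8,\\ (\delta-1)m-\varepsilon(m)&\text{if }g\ge9.\end{cases}$$

We prove it for $g\le8$ in Section 5.1 and for $g\ge9$ in Section 5.2. In both, $C$ is a valid coalition with a fixed witness. Section 5.3 shows that the bounds are optimal. Sections 5.4 and 5.5 determine and compute the threshold of a given network. Section 5.6 treats approximate reconstruction.

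### 5.1 Privacy in Graphs of Small Girth

At small girth, we count the positive and negative adversaries separately.

*Proof of Theorem 1 for $6\le g\le8$.* The target has a positive neighbour, so positive adversaries exist. Let $c$ be any of them. By Property 1, $c$ has an honest neighbour $h\ne v$, and $h$ has a negative neighbour $c'$.

Consider the charges $\varphi(c,u)$ and $\varphi(c',u')$ with $u,u'\ne h$. None of them equals $c$ or $c'$, since that would give a cycle of length at most four. Suppose that $\varphi(c,u)=\varphi(c',u')$. If $u$ and $u'$ are both honest, this adversary is both negative and positive. Otherwise, there is a walk of length at most three from $c$ to $c'$ that avoids $h$, and hence a cycle of length at most five. Both are impossible.

Together with Property 2, this shows that all these charges are distinct. Only $\varphi(c,v)$ can be undefined, so
$$|C|\ge2+2(\delta-1)-1=2\delta-1.$$
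If all charges of $c$ are defined, we get $|C|\ge2\delta$.

Now let $g\ge7$, and suppose that every positive adversary has an undefined charge. Then $v$ is adjacent to all positive adversaries and to no negative one. So $c'$ has honest neighbours $h_1\neq h_2$, both different from $v$. These have positive neighbours $c_1,c_2$, which are distinct because there is no 4-cycle. Then $c',h_1,c_1,v,c_2,h_2$ is a 6-cycle, a contradiction. ∎

*Proof of Theorem 1 for $g=5$.* Property 2 gives $|C|\ge\delta$. Let $r=\lceil2\sqrt\delta\rceil$ and suppose that $|C|<2\delta-2r$. Then $\delta>2r$.

Call an active adversary *heavy* if it has at least $r$ neighbours in $C$, and *light* otherwise. Any two nodes share at most one neighbour. Hence $r$ heavy adversaries would together have at least $r+(r-1)+\dots+1>2\delta$ neighbours in $C$. So fewer than $r$ adversaries are heavy.

A light adversary has at least $\delta-r+1$ honest neighbours. By Property 2, there are then at least $\delta-r>r$ active adversaries of the opposite sign. One of those is light as well, so each sign occurs at least $\delta-r$ times. This contradicts our assumption on $|C|$.

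Therefore all active adversaries are heavy, and there are at most $r-1$ of them. By Property 2, each has at most $r-1$ honest neighbours, and so at least $\delta-r+1$ neighbours in $C$. There are at least two active adversaries, so $|C|\ge2(\delta-r+1)-1$. This is again a contradiction. ∎

### 5.2 Privacy in Graphs of Large Girth

At large girth, we find a cycle whose spokes have distinct charges. Edges between adversaries do not appear in $A$, but they can make two charges coincide. We therefore include them when choosing the cycle.

Let $B$ be the graph formed by all edges with at least one active endpoint. It has a cycle by Property 3. Let $Z$ be a shortest cycle of $B$, let $L$ be its length, and let $S$ be its set of active nodes. Every edge of $Z$ meets $S$, so $|S|\ge L/2$.

**Lemma 4.** *If $L\ge9$, then $|C|\ge w(S)-1$. In the case of equality:*

1. *the target lies outside $Z$ and is the tip of a spoke whose charge is undefined;*
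2. *every adversary is in $S$ or is the charge of a spoke;*
3. *if $|S|=L/2$, then $|S|$ is even.*

*Proof.* By (1), every ear of $Z$ in $B$ has length at least five. The charge path of a spoke lies in $B$ and has length at most two. It therefore meets $Z$ only in its root. Likewise, the charge paths of two spokes are disjoint outside $Z$, since they would otherwise contain an ear of length at most four.

So at most one spoke has tip $v$, and the defined charges are distinct adversaries outside $Z$. Hence
$$|C|\ge|S|+(w(S)-|S|-1)=w(S)-1,$$
and equality implies statements 1 and 2.

Assume equality, and let $u\in Z\setminus S$. Then $u$ is honest and differs from $v$. Its two neighbours along $Z$ are active. By statement 2, a third active neighbour would give an ear of length at most three. Thus (2) forces its two active neighbours to have opposite signs. If $|S|=L/2$, then $S$ consists of every second node of $Z$. The signs then alternate all the way around, so $|S|$ is even. ∎

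*Proof of Theorem 1 for $g\ge9$.* Since $|S|\ge m$, Lemma 4 gives $|C|\ge(\delta-1)m-1$. This proves the theorem for even $m$.

Suppose that $m$ is odd and $|C|=(\delta-1)m-1$. Then equality holds in Lemma 4, $|S|=m$, and every node of $S$ has degree $\delta$. We have $2m-1\le g\le L\le2m$, and statement 3 excludes $L=2m$. So $L=2m-1$, and exactly one edge of $Z$ has both ends in $S$. We reach a contradiction in three steps.

1. *Find an active adversary outside $Z$.* By Property 1, each end of that edge is the root of a spoke with an honest tip. At least one of these two spokes has a defined charge, and that charge is active.

2. *Find short ears.* Let $x$ be any active charge of a spoke, and let $c$ be the root of that spoke. Let $u$ be any neighbour of $x$ other than its predecessor on the charge path. Then $u$ is neither on $Z$ nor adjacent to $S$, as either would give an ear of length at most four. In particular, $u\ne v$.

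   So $x'=\varphi(x,u)$ is defined and is not in $S$. By statement 2, it is the charge of another spoke, with root $c'$ say. Moreover, $x'$ is active. This holds by definition if $u$ is honest. If instead $x'=u$, then $x'$ is not adjacent to $S$, so its charge path from $c'$ has length two, and such paths end in active adversaries.

   The three charge paths join to form an ear $c,\dots,x,\dots,x',\dots,c'$ of length at most six. By (1), $L\le12$. Since $L=2m-1$ with $m$ odd, $L=9$. Again by (1), $c$ and $c'$ are at distance at least three along $Z$.

3. *Count the roots.* Number the nodes of $Z$ from 0 to 8 so that $S=\{0,2,4,6,8\}$. The pairs in $S$ at distance at least three form the 5-cycle $0,4,8,2,6$. In step 2, different choices of $u$ give different roots $c'$, because two different paths of length at most four from $x$ to $c'$ would contain a cycle of length at most eight.

   Hence $\deg x\le3$. So $\delta=\deg x=3$, and both neighbours of $c$ on the 5-cycle are roots of spokes with active charges. Repeating the argument, this is true of all five nodes of $S$. Each of them has only one spoke, so every spoke has a defined charge. This contradicts statement 1. ∎

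### 5.3 Optimality of the Bounds

**Theorem 2.** *For all $\delta\ge3$ and $g\ge3$, there is a graph $G$ of minimum degree $\delta$ and girth $g$ such that*

- *$\rho(G)=2$ if $g\le4$;*
- *$\rho(G)\le2\delta-2\lfloor\sqrt\delta/5\rfloor$ if $g=5$;*
- *$\rho(G)=f(\delta,g)$ if $g\ge6$.*

*Proof.* The lower bounds come from [1] and Theorem 1. For the upper bounds, it suffices to build a graph of girth at least $g$ with a witness in which every active adversary has degree at least $\delta$ and at least two honest neighbours.

Indeed, a $\delta$-regular graph of girth exactly $g$ exists by a theorem of Sachs [15]. Attach $\delta$ honest copies of it to every non-active node, each by a single edge. The result has minimum degree $\delta$ and girth $g$. The witness is preserved, and the coalition is valid.

Below, $K'_s$ denotes $K_{s,s}$ with every edge subdivided by an honest user. Its $2s$ original nodes are adversaries, with coefficient $+1$ on one side and $-1$ on the other. These coefficients cancel at every subdividing user.

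*Case $g\le4$.* Take two adversaries with coefficients $+1$ and $-1$ and with $\delta$ common honest neighbours. Join $v$ to the first.

*Case $g=6$.* Take $K'_{\delta-1}$. Join $v$ to all positive adversaries, and join one further adversary, with coefficient zero, to all negative ones. The graph is bipartite and has no 4-cycle. After rescaling, we have a witness with $2\delta-1$ adversaries.

*Case $g=7,8$.* Take $K'_\delta$, which has girth eight, and join $v$ to one positive adversary.

*Case $g\ge9$.* Take a ring of length $2m$, attach $\delta-2$ leaves to every node of $S$, and apply Lemma 3.

*Case $g=5$.* Let $a=\lfloor\sqrt\delta/5\rfloor$ and $s=\delta-a\ge4\delta/5$. By Bertrand's postulate, there is a prime $q$ with $\sqrt s\le q\le2\sqrt s$. Between two copies of $\mathbb F_q^2$, join $(i,j)$ to $(i',j')$ when $j+j'=ii'$. This bipartite graph has no 4-cycle.

Keep the lexicographically first $\lfloor s/2\rfloor$ nodes of one copy and the first $\lceil s/2\rceil$ of the other. Every node has a neighbour in each complete block $\{i\}\times\mathbb F_q$ on the opposite side. The minimum degree is therefore at least $\lfloor s/(2q)\rfloor\ge\lfloor\sqrt s/4\rfloor\ge a$.

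Place this $s$-node graph on each side of $K'_s$, and join $v$ to one positive adversary. All $2s$ adversaries now have degree at least $s+a=\delta$. A cycle within one side has length at least six. Any other cycle uses at least two subdivided edges and at least one more edge, so it has length at least five. ∎

### 5.4 The Threshold of a Given Network

Theorem 1 uses only the smallest degree. We now show that the cheapest ring describes the threshold of each individual network.

**Theorem 3.** *Let $G$ have minimum degree $\delta\ge3$ and girth $g\ge5$.*

1. *If $G$ is bipartite or $\delta\ge5$, then $\kappa(G)/3\le\rho(G)\le\kappa(G)$.*
2. *If $G$ is bipartite and $g\ge10$, then $\rho(G)=\kappa(G)$.*
3. *If $G$ is regular and $g\ge10$ is even, then $\rho(G)=(\delta-1)g/2-\varepsilon(g/2)$.*

*Proof.* *Upper bound in statement 1.* Take a ring $(Z,S)$ of least cost. It is minimal, because every node has weight at least two. By Lemma 2, each node of $S$ has at most one spoke with its tip on $Z$, and none if $G$ is bipartite. So $P\ne\emptyset$, and Lemma 3 gives a coalition $C$ with a witness and $|C|\le\kappa(G)$. We check that $C$ is valid.

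Each $p\in P$ has exactly one neighbour in $S$, which we call its root. If $G$ is bipartite, then $p$ has no neighbour in $P$, and so has at least two honest neighbours.

Now let $\delta\ge5$, and suppose that some $p\in P\cap C$ has exactly one honest neighbour. Then it has $j=\deg p-2\ge3$ neighbours in $P\cap C$. Since $g\ge5$, their roots and the root of $p$ are all distinct. These roots cut $Z$ into $j+1$ arcs. Choose an arc that does not end in the root of $p$. Its ends are the roots of two neighbours $p',p''$ of $p$.

Closing this arc through $p',p,p''$ gives a ring whose set consists of $p$ and the nodes of $S$ on the arc. We have added weight $j+1$ and removed at least $j-1$ nodes of weight at least four. The weight falls by at least $3j-5\ge4$, so the cost falls too. This is a contradiction.

*Lower bound in statement 1.* Let $C$ be a valid coalition with a witness. Among the rings $(Z,S)$ in which all of $S$ is active, choose one with $|S|$ smallest. It exists by Property 3, and it is minimal. We show that $w(S)\le3|C|$. For $|S|\le3$ this follows from Property 2, so let $|S|\ge4$.

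By Lemma 2, at most $|C|$ spokes have their tip in $C$, and at most one has tip $v$. Every other spoke has an honest tip outside $Z$ and an active charge outside $S$.

Suppose that three of these spokes have the same charge $x$. Their tips are distinct by Lemma 2, and their roots are distinct by Property 2. The roots cut $Z$ into three arcs, at least two of which avoid $x$. The shorter of two such arcs contains at most $(|S|+1)/2$ nodes of $S$. Close it through the two charge paths that lead from its ends to $x$. This gives a ring whose set is active and has size at most $(|S|+3)/2<|S|$, a contradiction.

So each adversary outside $S$ is the charge of at most two of these spokes. Therefore
$$w(S)\le|S|+|C|+1+2(|C|-|S|)\le3|C|.$$

*Statement 2.* Given a witness, set $y$ to zero on the side of the bipartition that contains $v$. Equation (2) still holds. All active adversaries are now on one side, so the pair $(Z,S)$ of Section 5.2 is a ring. Lemma 4 gives $|C|\ge w(S)-\varepsilon(|S|)\ge\kappa(G)$. Statement 1 gives the reverse inequality.

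*Statement 3.* Theorem 1 gives the lower bound. For the upper bound, take a ring on a shortest cycle of $G$. It is minimal, and by (1) its ears have length at least five. So $P$ is non-empty and no two nodes of $P$ are adjacent. In the coalition of Lemma 3, every node of $P$ thus has at least $\delta-1\ge2$ honest neighbours. ∎

*Remark 1.* Statement 2 fails at girth eight. In the construction of Theorem 2 for $g=8$, replace the attached regular graphs by their bipartite double covers. The resulting graph is bipartite and has $\rho=2\delta$, whereas $\kappa\ge4\delta-5$. This also shows that the factor three in statement 1 cannot be reduced below two.

### 5.5 Computing the Threshold

Theorem 3 lets a bipartite network be audited efficiently, as long as it has no 4-cycles.

**Theorem 4.** *On bipartite graphs of minimum degree at least three, $\rho$ can be computed in polynomial time if $g\ge10$, and approximated within a factor of three in polynomial time if $g\ge6$. For $g=4$, it is NP-hard to approximate within any constant factor.*

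*Proof.* *Algorithm.* By Theorem 3, it suffices to compute $\kappa(G)$. Let $W$ be the least value of $w(S)$ over all rings. Weights are integers, so $\kappa(G)=W-1$ if some ring of weight $W$ has length divisible by four, and $\kappa(G)=W$ otherwise.

Treat each side of the bipartition in turn. Give every edge the positive weight $(\deg c-1)/2$, where $c$ is its end on that side. A ring with $S$ on that side then has total edge weight $w(S)$. For each edge $ab$, compute the acyclic digraph of minimum-weight paths from $a$ to $b$ in $G-ab$. Dynamic programming on this digraph finds the possible numbers of edges of these paths modulo four. This determines $W$ and $\kappa(G)$.

*Hardness.* We use the following result of Bellare et al. [16], in the form used in [14]. For every constant $\gamma>1$, given a set system and an integer $K\ge1$, it is NP-hard to distinguish between these cases:

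- some $K$ of the sets partition the ground set;
- every cover of the ground set uses at least $\gamma K$ sets.

We may assume that $\gamma$ is an integer, that all sets are non-empty, and that $K$ is at most the number of sets. Add a *special* set equal to the ground set. Create $M=\gamma K+1$ copies of every set and every element, and join each copy of a set to all copies of its elements. Finally, join a new node $v$ to all copies of the special set. This graph is bipartite, has girth four, and has minimum degree at least $M\ge3$.

In the first case, corrupt one special copy with coefficient $+1$, and one copy of each set in the partition with coefficient $-1$. This is a valid coalition with a witness, so $\rho\le K+1\le2K$.

In the second case, suppose that a coalition with $|C|<\gamma K$ has a witness. Every set and every element has at least two honest copies. Copies of the same object have equal sums in (2), so the target must be $v$. The coefficients of the special copies therefore add up to 1. Applying (2) to an honest copy of any element shows that $C$ contains a copy of an original set containing that element. This gives a cover with fewer than $\gamma K$ sets, a contradiction. Hence $\rho\ge\gamma K$.

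The gap between the two cases is at least $\gamma/2$, and $\gamma$ is arbitrary. ∎

### 5.6 Privacy against Approximate Reconstruction

The absence of a partial solution does not by itself limit how accurately a value can be estimated. For somewhat smaller coalitions, we obtain such a limit by finding a small change to the data that the adversaries cannot see.

**Theorem 5.** *Let $G$ have girth at least $g\ge5$. Let $C$ be a valid coalition in which every adversary with an honest neighbour has degree at least $\delta\ge2$. Suppose that*
$$k=|C|\le(\delta-1)(\lceil g/2\rceil-2)+1.$$
*Then, for every honest user $v$, there is a vector $z\in\{-1,0,1\}^{V\setminus C}$ with $z_v=1$ and at most $k+1$ non-zero entries such that*
$$\sum_{u\in N(c)\setminus C}z_u=0\qquad\text{for all }c\in C.$$

*Proof.* Let $s=\lceil g/2\rceil-2\ge1$. Call an honest user *shared* if it has at least two neighbours in $C$.

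We grow a tree $T$, starting from $v$. While some adversary $c\notin T$ has an honest neighbour $u\in T$, choose another honest neighbour $u'$ of $c$, unshared if possible, and add the path $u,c,u'$. We maintain the invariant that $T$ is a tree and that every adversary in $T$ is adjacent in $G$ to exactly two honest nodes of $T$, namely its tree neighbours.

1. *Exclude long paths.* Suppose that $G$ contains a path $a_0,u_0,a_1,\dots,a_s,u_s,a_{s+1}$ in which all $a_i$ are adversaries, and each $a_i$ with $1\le i\le s$ lies in $T$ with tree neighbours $u_{i-1},u_i$. All the $u_i$ are shared. By our preference for unshared users, every honest neighbour of $a_1,\dots,a_s$ is shared.

   Hence each of the at least $s(\delta-2)$ remaining edges at $a_1,\dots,a_s$ starts a path of length at most two to another adversary. Consider the ends of these paths together with $a_0,\dots,a_{s+1}$. Any two of them are joined by a non-backtracking walk of positive length at most $2s+2<g$, so they are all distinct. Thus $k\ge s(\delta-2)+s+2$, contrary to the hypothesis.

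2. *Maintain the invariant.* An extension can fail only if $c$ has two honest neighbours in $T$, or if $u'$ is adjacent to an adversary $c'\in T$. Either case closes a path of $T$ into a cycle that alternates between adversaries and honest users. This cycle has at least $s+2$ adversaries. All of them have their two tree neighbours next to them on the cycle, except for $c$ and, in the second case, the consecutive adversary $c'$. The cycle therefore contains a path excluded in step 1.

3. *Assign the signs.* When the process stops, every adversary has zero or two honest neighbours in $T$. Set $z_u=(-1)^i$ for honest users at depth $2i$ in $T$, and $z_u=0$ outside $T$. All the required sums vanish. Each adversary added one honest user, so at most $k+1$ entries are non-zero. ∎

**Corollary 1.** *In the setting of Theorem 5, let each honest user $u$ hold the value $X_u+D_{u,t}$ in round $t$. Suppose that the $X_u$ are independent $\mathcal N(0,\sigma^2)$ variables, and are jointly independent of the offsets $D$ and the schedule. Let $\mathcal V$ consist of the schedule and the adversaries' sums over their honest neighbours, for any number of rounds. Then every estimate of $X_v+D_{v,t}$ from $\mathcal V$ has mean squared error at least $\sigma^2/(k+1)$, and*
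$$I(X_v;\mathcal V)\le\tfrac12\log(k+1).$$

*Proof.* Write $X=\xi z+X^\perp$ with $X^\perp$ orthogonal to $z$. Then $\xi$ is Gaussian with variance $\sigma^2/\|z\|^2\ge\sigma^2/(k+1)$. It is independent of the triple $R$ formed by $X^\perp$, $D$, and the schedule. By Theorem 5, $R$ determines $\mathcal V$. Given $R$, both $X_v$ and $X_v+D_{v,t}$ equal $\xi$ plus a known number. This gives the error bound, and also $I(X_v;\mathcal V)\le I(X_v;R)=\frac12\log\|z\|^2$. ∎

*Remark 2.* For $\delta=2$, the degree condition follows from validity, and the bound on $k$ reads $g>2k$. For girth at least five, Theorem 5 therefore gives a stronger conclusion than [1] under the same hypothesis.

## 6 Conclusion

We showed that each edge leaving an attack cycle at an active adversary costs the coalition one more member, with at most one exception. For girth at least nine, this multiplies the bound of Dekker, Erkin, and Conti by $\delta-1$, up to one adversary. We found the best bound in terms of minimum degree and girth for every girth except five, where only the coefficient of the second-order term remains open. For bipartite networks and for regular networks of even girth, with $\delta\ge3$ and $g\ge10$, we also gave the necessary and sufficient criterion that they asked for.

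Several questions remain. Firstly, the best factor in statement 1 of Theorem 3 lies between two and three. Secondly, our ring attack need not be valid in non-bipartite graphs with nodes of degree three or four, and we have no general upper bound there. Finally, our results inherit the assumptions of [1]. They do not cover invalid coalitions, or adversaries who exploit the rule by which honest users update their values.
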